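# Profit Maximization with Many Goods and Many Agents against a Smooth Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker chooses which of $m$ goods to provide to $n\ge2$ strategic agents, each of whom has a private additive value for every good. This model includes bilateral trade with several goods, joint ads with several advertisers, and public projects. We study online learning of the most profitable randomized mechanism that is truthful and individually rational in expectation over its own coins. Valuations come from a $\sigma$-smooth adversary and are revealed after each round. For two agents and one good, the minimax regret is known to be $\tilde\Theta(\sqrt T)$.

For all fixed $n\ge2$ and $m\ge1$, we give an algorithm with regret $\tilde O\big((T/\sigma)^{1-1/(n+m-1)}\big)$. When $\sigma$ is below a constant, the dependence on $T$ is optimal up to logarithmic factors, even for i.i.d. valuations. Thus, although a valuation profile has $nm$ coordinates, the problem has statistical dimension $n+m-1$. For bilateral trade with $m$ goods the rate is $T^{m/(m+1)}$. These results are information-theoretic, and we do not bound the running time.

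The dimension drops because the incentive constraints of different agents, taken together, force the allocation rule to solve John's ultrahyperbolic equations. We approximate their solutions by a hierarchy of low-dimensional polynomial spaces and learn all its levels at once.

## 1 Introduction

A broker who stands between a seller and a buyer must decide when they trade and at what prices, knowing that both will misreport if it pays. When their valuations are correlated, the most profitable truthful mechanism is a non-parametric object. It can nonetheless be learned quickly. Di Gregorio et al. [2025] obtain regret $\tilde O(\sqrt T)$ for i.i.d. valuations. Di Gregorio et al. [2026a] obtain the same rate against a smooth adversary, who may change the distribution in every round subject to a bound on its density. Both results extend to the joint ads problem of Aggarwal et al. [2024], in which two advertisers share one slot.

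These results concern two agents and one good. There a mechanism is a monotone curve in a square, and the algorithms are built on the geometry of that curve. With several goods, types are multi-dimensional, lotteries become useful, and no comparable description of the truthful mechanisms is available. It is then unclear whether the optimal mechanism can be learned at all. Indeed, we show that for unrestricted i.i.d. valuations it cannot, already with two goods.

This paper determines the rate of learning under smoothness for any fixed number of agents and goods. We keep the feature that bilateral trade and joint ads have in common: each decision of the broker affects every agent. One might expect the rate to be governed by $nm$, the number of coordinates of a valuation profile. It is governed by $n+m-1$.

### 1.1 Our Result

Let $D=n+m-1$. Our algorithm, Hier-Leader, has regret
$$\tilde O\big((T/\sigma)^{1-1/D}\big)$$
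against an adaptive $\sigma$-smooth adversary (Theorem 1). The benchmark is the best randomized mechanism that is dominant-strategy incentive compatible and individually rational, in expectation over its coins. Every mechanism the algorithm proposes satisfies these constraints exactly. The hidden constants and powers of logarithms depend on $n$ and $m$.

We also prove a lower bound of $\Omega(T^{1-1/D}/\log^2T)$ for all $\sigma$ below a constant that depends on the setting (Theorem 2). It uses i.i.d. valuations. For fixed small $\sigma$, the minimax regret is therefore as follows, up to logarithmic factors.

| Setting | Minimax regret |
|---|---|
| Bilateral trade or joint ads, two agents and one good | $T^{1/2}$ [Di Gregorio et al., 2026a] |
| Bilateral trade with $m$ goods | $T^{m/(m+1)}$ |
| Joint ads with $n$ advertisers and one slot | $T^{1-1/n}$ |
| $n$ agents sharing $m$ goods, or choosing one of $m$ projects | $T^{1-1/(n+m-1)}$ |

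In the same regime, the sample complexity of learning an $\varepsilon$-optimal mechanism is $\tilde\Theta(\varepsilon^{-(n+m-1)})$ (Corollary 1). With three agents and three goods the exponent is five, although the data have nine dimensions. Without smoothness, bilateral trade with two goods has regret at least $T/5$, even for i.i.d. valuations (Proposition 2).

For $n=2$ and $m=1$, our bound is $\tilde O(\sqrt{T/\sigma})$. Compared with the $O(\sigma^{-1}\sqrt T\log T)$ of Di Gregorio et al. [2026a], it has a better power of $\sigma$ and more logarithmic factors.

### 1.2 Technical Challenges

**Incentive Constraints Interact.** Truthfulness for one agent says that the allocation is the gradient of a convex function of that agent's type. This gives bounded variation, and using only that fact, our analysis would yield the exponent $1-1/(nm)$. However, the *same* allocation must be a gradient for every agent. As a result, each of its coordinates is annihilated by all $2\times2$ minors of the matrix of partial derivatives $(\partial/\partial v_{ij})$. A plane wave has this property exactly when its frequency is a matrix of rank at most one. Such matrices form a set of dimension $n+m-1$.

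**The Type Space Has a Boundary.** The equations hold only inside the cube, so counting frequencies is not a proof. We work instead on ellipsoids inside the cube, where orthogonal projection onto polynomials preserves the equations. The polynomial solutions of degree at most $L$ form a space of dimension $O(L^D)$. Poly-logarithmically many ellipsoids suffice, provided that they become thin near the boundary.

**Chaining without Nets.** Rounding a multi-dimensional mechanism to a grid can destroy truthfulness. We therefore approximate only its profit function, and always play true mechanisms. The correction at scale $2^{-h}$ has $L^1$ norm about $2^{-h}$ and lies in a space of dimension about $2^{hD}$. A regularizer suited to $L^1$ learns it with regret about $2^{-h}\sqrt{2^{hD}T}$. Stopping at $2^{hD}\approx T$ gives our rate.

**Mechanisms Cannot Be Perturbed Locally.** Non-parametric lower bounds usually plant independent decisions in small disjoint cells. For $n,m\ge2$, the equations above have no nonzero compactly supported solutions, so this is impossible. We construct a smooth distribution with a very large set of optimal mechanisms, and hide about $T$ overlapping plane waves in its density.

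### 1.3 Additional Related Work

**Profit in Repeated Trade.** The closest works are the three cited above. Di Gregorio et al. [2026b] prove uniform convergence for single-good bilateral trade under smoothness. Posted-price benchmarks are studied by Brüstle et al. [2026] for two agents and by Bacchiocchi et al. [2026] for many.

**Learning Multi-Dimensional Mechanisms.** Dughmi et al. [2014] show that, for one buyer with correlated values, the number of samples must grow exponentially with the number of goods. For several buyers, positive results are known for independent values [Gonczarowski and Weinberg, 2021], graphical models [Brustle et al., 2020], and parametric classes of auctions [Balcan et al., 2016]. These concern private goods, which our model does not cover.

**Rigidity of Truthfulness.** Multi-dimensional incentive constraints are known to be very restrictive for deterministic rules [Roberts, 1979; Jehiel et al., 2006]. Our bounds are a statistical counterpart for randomized rules. The equations we use go back to John [1938], who studied them in connection with the X-ray transform.

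**Smoothed Online Learning.** The smooth adversary has been studied by Rakhlin et al. [2011], Block et al. [2022] and Haghtalab et al. [2024], and for auctions by Durvasula et al. [2023]. Our multi-scale algorithm is in the spirit of algorithmic chaining [Cesa-Bianchi et al., 2017], and uses the hyperbolic entropy of Ghai et al. [2020]. Pairing an $L^1$ bound at each scale with a uniform bound on the noise is a standard idea in the estimation of functions of bounded variation [e.g., del Álamo et al., 2021].

## 2 Model and Preliminaries

There are $n\ge2$ agents and $m\ge1$ goods. Write $N=nm$ and $D=n+m-1\ge2$. Agent $i$ has a private type $v_i\in[0,1]^m$, so a profile $v$ is a matrix in $Q=[0,1]^{n\times m}$.

The broker selects a bundle from a known family $\mathcal X\subseteq\{0,1\}^m$ that contains the empty bundle and all singletons. Bundle $x$ is worth $\langle v_i,x\rangle$ to agent $i$. It costs the broker $\langle\mathbf c,x\rangle$, for a known $\mathbf c\in[0,n)^m$. A lottery over bundles is described by its mean, which lies in $\mathcal O=\operatorname{conv}\mathcal X$.

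Joint ads is the case $\mathbf c=0$. Bilateral trade is the case $n=2$ and $\mathbf c=\mathbf 1$, where a seller with cost vector $s$ has type $v_1=\mathbf 1-s$. To see this, let the broker pay the seller one unit for each good traded, and treat the rest of the transfer as a charge to the seller.

**Characterization of DSIC and IR Mechanisms.** A mechanism $M$ consists of bounded Borel maps $a:Q\to\mathcal O$ and $p_1,\dots,p_n:Q\to\mathbb R$, the allocation and the payments. Let $u_i(v)=\langle v_i,a(v)\rangle-p_i(v)$. The mechanism is *individually rational* (IR) if all $u_i\ge0$. It is *dominant-strategy incentive compatible* (DSIC) if, for all $i$, $v$ and $v_i'$,
$$u_i(v)\ge\langle v_i,a(v_i',v_{-i})\rangle-p_i(v_i',v_{-i}).$$
We may specify a mechanism by $a$ and the $u_i$. With $g(v)=\sum_iv_i-\mathbf c$, its profit is
$$\mathsf{profit}(M,v)=\sum_ip_i(v)-\langle\mathbf c,a(v)\rangle=\langle g(v),a(v)\rangle-\sum_iu_i(v).$$
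The DSIC inequality is a subgradient inequality, which gives the following standard fact.

**Proposition 1** (Rochet, 1987). *A mechanism is DSIC if and only if each $u_i(\cdot,v_{-i})$ is convex and has subgradient $a(v)$ at every $v_i$. In that case, the change in $u_i(\cdot,v_{-i})$ along any segment is the line integral of $a(\cdot,v_{-i})$.*

Since $a\ge0$, the function $u_i(\cdot,v_{-i})$ is minimized at $0$. Subtracting $u_i(0,v_{-i})$ from $u_i$ thus preserves DSIC and IR, and does not lower the profit. Let $\mathcal M$ be the set of DSIC and IR mechanisms normalized in this way. Each is determined by its allocation rule, so we write $a\in\mathcal M$. The set $\mathcal M$ is convex.

For $a\in\mathcal M$, put $a^{(0)}=a$ and $a^{(i)}(v)=\int_0^1a(sv_i,v_{-i})\,ds$. Then $u_i=\langle v_i,a^{(i)}\rangle$, and
$$\mathsf{profit}(a,v)=\sum_{i=0}^n\sum_{k=1}^mb_{ik}(v)\,a^{(i)}_k(v),\qquad b_{0k}=g_k,\quad b_{ik}(v)=-v_{ik}\ \ (i\ge1).\tag{1}$$
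The weights $b_{ik}$ are affine and bounded in absolute value by $n$.

Moreover, **each $a^{(i)}$ belongs to $\mathcal M$.** For $s\in(0,1]$, the rule $a(sv_i,v_{-i})$ satisfies Proposition 1 with utility $u_i(sv_i,v_{-i})/s$ for agent $i$ and $u_j(sv_i,v_{-i})$ for $j\ne i$. These utilities lie in $[0,m]$, so we can average over $s$.

**Repeated Trade.** In each round $t=1,\dots,T$, the learner proposes $a^t\in\mathcal M$ to a new group of agents with profile $v^t$. It earns $\mathsf{profit}(a^t,v^t)$ and observes $v^t$ through the truthful bids.

**Definition 1** (Smooth Adversary). A distribution on $Q$ is $\sigma$-smooth, for $\sigma\in(0,1]$, if it has a density bounded by $1/\sigma$. An adversary is $\sigma$-smooth if the law of each $v^t$, given the past and $a^t$, is $\sigma$-smooth.

**Regret.** The learner knows $T\ge3$ and $\sigma$. As in Di Gregorio et al. [2026a], its regret is the worst case, over $\sigma$-smooth adversaries, of
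$$R_T=\sup_{a\in\mathcal M}\sum_{t=1}^T\mathbb E\big[\mathsf{profit}(a,v^t)-\mathsf{profit}(a^t,v^t)\big].$$

We write $\bar T=T/\sigma$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n$ and $m$, and in Section 5 also on $\mathcal X$ and $\mathbf c$. The closed Euclidean unit ball of $\mathbb R^N$ is $\mathbb B$. In Sections 3 and 4, $\|\cdot\|_p$ is the norm of $L^p(\mathbb B)$.

## 3 The Polynomial Approximations

We study allocation rules in local coordinates, which may stretch the axes by very different amounts.

**Definition 2** (Frames). A frame is a map $F:\mathbb R^N\to\mathbb R^N$ of the form $F(x)_{ij}=z_{ij}+\ell_{ij}x_{ij}$, with all $\ell_{ij}>0$, such that $F([-3,3]^N)\subseteq Q$. Its volume is $\nu_F=\prod_{ij}\ell_{ij}$. Its core is $F([-\frac1{2N},\frac1{2N}]^N)$, a subset of $F(\frac12\mathbb B)$.

The next lemma contains everything the upper bound needs about the shape of truthful rules.

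**Lemma 1** (Rigidity and Variation). *Let $a\in\mathcal M$, let $F$ be a frame, and let $f=a_k\circ F$ for some good $k$. In the sense of distributions on $(-3,3)^N$,*
$$\frac{\partial_{ij}\partial_{i'j'}f}{\ell_{ij}\ell_{i'j'}}=\frac{\partial_{ij'}\partial_{i'j}f}{\ell_{ij'}\ell_{i'j}}\qquad\text{for all }i,i',j,j'.\tag{2}$$
*Moreover, for $|y|_\infty\le1$,*
$$\int_{[-1,1]^N}|f(x+y)-f(x)|\,dx\le C|y|_\infty\,\nu_F^{-1/2}.\tag{3}$$

*Proof.* Convolve $a$ and the $u_i$ with a smooth probability density of small support. Away from the boundary of $Q$, this preserves the subgradient inequalities and the range of $a$. Both claims pass to local $L^1$ limits, so we may assume that $a$ and the $u_i$ are smooth.

Write $\mathsf D_{ij}=\partial/\partial v_{ij}$. For each $i$, the matrix $(\mathsf D_{ij}a_k)_{j,k}$ is the Hessian of $u_i(\cdot,v_{-i})$. It is therefore symmetric and positive semidefinite. Using symmetry for agent $i'$, then $i$, then $i'$ again,
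$$\mathsf D_{ij}\mathsf D_{i'j'}a_k=\mathsf D_{ij}\mathsf D_{i'k}a_{j'}=\mathsf D_{ij'}\mathsf D_{i'k}a_j=\mathsf D_{ij'}\mathsf D_{i'j}a_k.$$
This is (2) after the change of variables.

Since $0\le a_j\le1$, integrating along the coordinate $x_{ij}$ gives
$$\int_{[-2,2]^N}(\mathsf D_{ij}a_j)\circ F\le4^{N-1}/\ell_{ij}.$$
Positive semidefiniteness gives $|\mathsf D_{ij}a_k|^2\le\mathsf D_{ij}a_j\cdot\mathsf D_{ik}a_k$. By Cauchy–Schwarz, and because all side lengths $\ell_{ij}$ are at most $1$,
$$\int_{[-2,2]^N}|\partial_{ij}f|\le4^{N-1}\sqrt{\ell_{ij}/\ell_{ik}}\le4^{N-1}\nu_F^{-1/2}.$$
Integrating the gradient along the segment from $x$ to $x+y$ proves (3). ∎

Fix a frame $F$. Let $W_L$ be the space of real polynomials of total degree at most $L$ that solve (2). We bound its dimension using the familiar moves between integer tables with equal margins [see Diaconis and Sturmfels, 1998].

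**Lemma 2** (Dimension). $\dim W_L\le2^D(L+1)^D$.

*Proof.* A polynomial $q\in W_L$ is determined by the numbers $\ell^{-\alpha}\partial^\alpha q(0)$. Here $\alpha$ ranges over the $n\times m$ nonnegative integer matrices with sum at most $L$.

Suppose that $\alpha_{ij'},\alpha_{i'j}\ge1$ for some $i<i'$ and $j<j'$. Subtract one from both entries, and add one to $\alpha_{ij}$ and $\alpha_{i'j'}$. By (2), this leaves $\ell^{-\alpha}\partial^\alpha q(0)$ unchanged. It increases $\sum_{i,j}ij\,\alpha_{ij}$ by $(i'-i)(j'-j)>0$, so after finitely many moves none is available.

At that point the support of $\alpha$ is a chain in the product order on $[n]\times[m]$. There are $\binom{n+m-2}{n-1}\le2^D$ maximal chains, each with $D$ cells. Hence $q$ is determined by at most $2^D(L+1)^D$ of the numbers. ∎

Let $\Pi_L$ be the orthogonal projection of $L^2(\mathbb B)$ onto *all* polynomials of degree at most $L$. The next lemma is a form of the known commutation between derivatives and orthogonal expansions on the ball [see Li and Xu, 2014].

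**Lemma 3** (Projection). *If $f$ is $C^2$ and solves (2) in a neighborhood of $\mathbb B$, then $\Pi_Lf\in W_L$.*

*Proof.* We may assume $L\ge2$. Write one of the equations as $Pf=0$, where $P$ is a homogeneous second-order operator with constant coefficients. Let $q=\Pi_Lf$ and $\phi=(1-|x|^2)^2Pq$.

The polynomial $\phi$ has degree at most $L+2$. Both $\phi$ and its gradient vanish on the unit sphere. Integrating by parts twice,
$$\int_{\mathbb B}(1-|x|^2)^2(Pq)^2=\int_{\mathbb B}\phi\,P(q-f)=\int_{\mathbb B}(q-f)\,P\phi=0,$$
because $P\phi$ has degree at most $L$. Hence $Pq=0$. ∎

We now decompose an allocation rule by scale. Set
$$r=\lceil(2N+2)\ln\bar T\rceil,\qquad L_h=21Nr2^h,\qquad\rho_{F,h}=2^{-h}\nu_F^{-1/2}.$$
Let $\varphi_h$ be the density of a sum of $r$ independent vectors, each uniform on $[-2^{-h}/r,\,2^{-h}/r]^N$.

**Definition 3** (Details). Let $f:[-3,3]^N\to[0,1]$ be measurable, extend it by zero, and put $f_h=f*\varphi_h$. The details of $f$ are
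$$q_0=\Pi_{L_0}f_0,\qquad q_h=\Pi_{L_h}f_h-\Pi_{L_{h-1}}f_{h-1}\quad(h\ge1).$$
They depend linearly on $f$.

**Lemma 4** ($L^1$ Bound). *Let $f$ be as in Lemma 1, and let $1\le2^h\le\bar T$. Then $q_h\in W_{L_h}$, and*
$$\|q_h\|_2\le C,\qquad\|q_h\|_1\le C\rho_{F,h},\qquad\Big\|f-\sum_{j\le h}q_j\Big\|_1\le C\rho_{F,h}.$$

*Proof.* Since $r\ge4$, the density $\varphi_h$ is $C^2$. It is supported in $[-2^{-h},2^{-h}]^N$. Thus $f_h$ is a $C^2$ solution of (2) on $(-2,2)^N$, and Lemma 3 gives $q_h\in W_{L_h}$. The $L^2$ bound follows from $0\le f_h\le1$.

By (3), $\|f-f_h\|_1\le C\rho_{F,h}$. Also $\rho_{F,h}\ge1/\bar T$ and $\rho_{F,0}\ge1$. Both $L^1$ bounds therefore follow from the triangle inequality once we show
$$\|f_h-\Pi_{L_h}f_h\|_2\le C/\bar T.\tag{4}$$

Let $B=r2^h$. The Fourier transform of $f_h$ satisfies
$$|\hat f_h(\xi)|\le6^N\prod_{ij}\min\{1,B/|\xi_{ij}|\}^r.$$
So $|\hat f_h|$ has integral at most $CB^N$, and its integral over $\{|\xi|_\infty>eB\}$ is at most $CB^Ne^{-r}$. Discard that region from the inversion formula for $f_h(x)$.

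On the remaining region, $|\langle\xi,x\rangle|\le eNB$ for $x\in\mathbb B$. Replace the complex exponential by its Taylor polynomial of degree $L_h$. The error is at most $(e^2NB/(L_h+1))^{L_h+1}\le e^{-r}$. Taking real parts, we obtain a polynomial of degree at most $L_h$ whose uniform distance from $f_h$ on $\mathbb B$ is at most
$$CB^Ne^{-r}\le C\bar T^Ne^{-r/2}\le C/\bar T.$$
The projection is the best approximation in $L^2$, so (4) follows. ∎

Finally, we show that evaluating a detail at one point is a linear measurement with controlled variance. It is important that the bounds below hold for every $y$.

**Lemma 5** (Kernel). *Let $d=\dim W_L$. There is a continuous function $G$ on $\mathbb B\times\frac12\mathbb B$ such that $q(x)=\int_{\mathbb B}q(y)G(y,x)\,dy$ for all $q\in W_L$ and $x\in\frac12\mathbb B$. For all $y\in\mathbb B$, it satisfies*
$$\sup_{x\in\frac12\mathbb B}|G(y,x)|\le Cd,\qquad\int_{\frac12\mathbb B}G(y,x)^2\,dx\le Cd.$$

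*Proof.* Take a basis $e_1,\dots,e_d$ of $W_L$ that is orthonormal in $L^2(\frac12\mathbb B)$. The integral of $\sum_je_j^2$ over $\frac12\mathbb B$ is $d$, so $\sum_je_j(y_0)^2\le Cd$ at some $y_0\in\frac12\mathbb B$. By Cauchy–Schwarz, $q(y_0)^2\le Cd\int_{y_0+\mathbb B}q^2$ for every $q\in W_L$.

The equations (2) are homogeneous with constant coefficients, so $W_L$ is invariant under translations and dilations. Hence, for all $y$ and all $s>0$,
$$q(y)^2\le Cd\,s^{-N}\int_{y+s\mathbb B}q^2.\tag{5}$$

Let $\varpi(y)=(1-|y|)^N$, and let $\mathcal K$ be the reproducing kernel of $W_L$ in $L^2(\mathbb B,\varpi)$. For $|y|<1$, apply (5) with $s=(1-|y|)/2$. On $y+s\mathbb B$ we have $\varpi\ge s^N$, so
$$\mathcal K(y,y)=\sup_{q\ne0}\frac{q(y)^2}{\int_{\mathbb B}q^2\varpi}\le\frac{Cd}{\varpi(y)^2}.$$

Define $G(y,x)=\varpi(y)\mathcal K(y,x)$. It has the required reproducing property. Note that $\varpi\ge2^{-N}$ on $\frac12\mathbb B$. The first bound then follows from $\mathcal K(y,x)^2\le\mathcal K(y,y)\mathcal K(x,x)$. The second follows from $\int_{\mathbb B}\mathcal K(y,x)^2\varpi(x)\,dx=\mathcal K(y,y)$. ∎

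## 4 Hierarchical Regularized Leader

**Tiling the Type Space.** For $j=1,\dots,\lceil\log_2\bar T\rceil$, cut $[2^{-j-1},2^{-j}]$ and its mirror image about $1/2$ into $3N$ equal pieces each. With $\ell=2^{-j-1}/3$, a piece centered at $z$ has half-length $\ell/(2N)$, and $[z-3\ell,z+3\ell]\subseteq[0,1]$.

Every product of $N$ pieces is therefore the core of a frame. There are at most $C\log^N\bar T$ such cores. They have disjoint interiors and cover $Q$ up to volume $N/\bar T$. We keep only the frames with $\nu_F\ge1/\bar T$, and give each the depth
$$H_F=\Big\lfloor\frac1D\log_2(\bar T\nu_F)\Big\rfloor.$$

**Surrogate Profit.** A *block* is a tuple $\beta=(F,h,i,k)$, where $F$ is a kept frame, $0\le h\le H_F$, $0\le i\le n$ and $1\le k\le m$. There are at most $C\log^{N+1}\bar T$ blocks. Let $q_\beta[a]$ be the $h$-th detail of $a_k^{(i)}\circ F$, and let $\rho_\beta=\rho_{F,h}$. Lemma 4 applies to $q_\beta[a]$ because $a^{(i)}\in\mathcal M$. Following (1), define
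$$\widetilde{\mathsf{profit}}(a,v)=\sum_\beta b_{ik}(v)\,\mathbb 1\{v\in\operatorname{core}F\}\;q_\beta[a](F^{-1}v).$$
This function is linear in $a$.

**Lemma 6** (Surrogate Error). *For every $a\in\mathcal M$ and every $\sigma$-smooth random profile $v$,*
$$T\cdot\mathbb E\big|\mathsf{profit}(a,v)-\widetilde{\mathsf{profit}}(a,v)\big|\le C\bar T^{1-1/D}\log^N\bar T.$$

*Proof.* The left side is at most $\bar T$ times the Lebesgue integral of the error. The region outside the kept cores has volume at most $C\bar T^{-1}\log^N\bar T$, and the error there is bounded by a constant.

By (1), Lemma 4 and a change of variables, the integral over the core of a kept frame $F$ is at most
$$C\nu_F\,\rho_{F,H_F}\le C\nu_F^{1/2}(\bar T\nu_F)^{-1/D}\le C\bar T^{-1/D}.$$
The last step uses $D\ge2$ and $\nu_F\le1$. Summing over frames proves the claim. ∎

**The Algorithm: Hier-Leader.** The tuples $(q_\beta[a])_\beta$ form a bounded subset of a finite-dimensional space. Hence there is a finite set $\mathcal M_0\subseteq\mathcal M$ such that the surrogate profit of each $a\in\mathcal M$ is uniformly within $1/T$ of that of some member of $\mathcal M_0$. The algorithm plays in $\operatorname{conv}\mathcal M_0\subseteq\mathcal M$, so its mechanisms are exactly DSIC and IR.

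We regularize each block with the hyperbolic entropy
$$\operatorname{hyp}_\rho(x)=x\operatorname{arsinh}(x/\rho)-\sqrt{x^2+\rho^2}+\rho.$$
This function is nonnegative and convex, and its conjugate is $\theta\mapsto\rho(\cosh\theta-1)$. For a sufficiently large constant $C_0$, set
$$\eta_\beta=\frac1{C_0\,r^D\sqrt{2^{hD}\bar T\nu_F}},\qquad\mathcal R(a)=\sum_\beta\frac1{\eta_\beta}\int_{\mathbb B}\operatorname{hyp}_{\rho_\beta}\big(q_\beta[a](y)\big)\,dy.$$

> **Hier-Leader**
>
> For $t=1,\dots,T$:
>
> 1. Propose a minimizer $a^t$ over $\operatorname{conv}\mathcal M_0$ of $\ \Phi_t(a)=\mathcal R(a)-\sum_{s<t}\widetilde{\mathsf{profit}}(a,v^s)$.
> 2. Observe $v^t$.

Ties are broken by choosing the mixing weights of least Euclidean norm.

**The Analysis of Hier-Leader.** Truthfulness couples the blocks, but the regret still splits into one term for each.

**Lemma 7** (Chaining the Blocks). *For every $a\in\operatorname{conv}\mathcal M_0$,*
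$$\sum_{t=1}^T\mathbb E\big[\widetilde{\mathsf{profit}}(a,v^t)-\widetilde{\mathsf{profit}}(a^t,v^t)\big]\le Cr^{D+1}\sum_\beta\rho_\beta\sqrt{2^{hD}\bar T\nu_F}.$$

*Proof.* Write $\pi_t=\widetilde{\mathsf{profit}}(\cdot,v^t)$, and let $\operatorname{Br}$ denote Bregman divergence. Define $a^{T+1}$ by the same rule as the other iterates. First-order optimality gives $\Phi_t(a^{t+1})\ge\Phi_t(a^t)+\operatorname{Br}_{\mathcal R}(a^{t+1},a^t)$. Sum over $t$, and use $\Phi_{T+1}(a^{T+1})\le\Phi_{T+1}(a)$ and $\mathcal R\ge0$. This yields
$$\sum_t\big[\pi_t(a)-\pi_t(a^t)\big]\le\mathcal R(a)+\sum_t\big[\pi_t(a^{t+1})-\pi_t(a^t)-\operatorname{Br}_{\mathcal R}(a^{t+1},a^t)\big].\tag{6}$$

*The regularizer.* We have
$$\operatorname{hyp}_\rho(x)\le|x|\ln(1+2|x|/\rho)\le|x|\ln(1+2/\rho^2)+\rho x^2,$$
because $1+2|x|/\rho\le(1+2/\rho^2)(1+\rho|x|)$. By Lemma 4 and $\rho_\beta\ge1/\bar T$,
$$\mathcal R(a)\le Cr\sum_\beta\rho_\beta/\eta_\beta.\tag{7}$$

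*The stability terms.* Let $G_\beta$ be the kernel of Lemma 5 for the frame $F$ and the degree $L_h$. Put $\Gamma_\beta(y,v)=b_{ik}(v)\,G_\beta(y,F^{-1}v)$ for $v$ in the core of $F$, and $\Gamma_\beta(y,v)=0$ otherwise. Then
$$\pi_t(a)=\sum_\beta\int_{\mathbb B}q_\beta[a](y)\,\Gamma_\beta(y,v^t)\,dy.$$
Lemmas 2 and 5, together with smoothness, give for every $y$
$$|\Gamma_\beta(y,v^t)|\le Cr^D2^{hD},\qquad\mathbb E\big[\Gamma_\beta(y,v^t)^2\,\big|\,\text{past}\big]\le Cr^D2^{hD}\nu_F/\sigma.\tag{8}$$
Since $2^{hD}\le\bar T\nu_F$, a large enough $C_0$ ensures $\eta_\beta|\Gamma_\beta|\le1$.

Now take reals $x,x'$ and $|s|\le1$, and write $x=\rho\sinh\theta$. By convex conjugacy,
$$\begin{aligned}s(x'-x)-\operatorname{Br}_{\operatorname{hyp}_\rho}(x',x)&\le\rho\big[\cosh(\theta+s)-\cosh\theta-s\sinh\theta\big]\\&\le\rho\cosh\theta\,\big(e^{|s|}-1-|s|\big)\le s^2(|x|+\rho).\end{aligned}$$
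Apply this for every block and every $y$, with $s=\eta_\beta\Gamma_\beta(y,v^t)$. The $t$-th bracket on the right of (6) is then at most
$$\sum_\beta\eta_\beta\int_{\mathbb B}\big(|q_\beta[a^t](y)|+\rho_\beta\big)\,\Gamma_\beta(y,v^t)^2\,dy.$$
The mechanism $a^t$ is determined by the past. By (8) and Lemma 4, the expected sum of these terms over $t$ is at most
$$C\sum_\beta\eta_\beta\,\rho_\beta\,r^D2^{hD}\,\bar T\nu_F.$$
Add (7) and substitute the value of $\eta_\beta$. ∎

**Theorem 1.** *For all $n\ge2$, $m\ge1$, $T\ge3$ and $\sigma\in(0,1]$, the regret of Hier-Leader against a $\sigma$-smooth adversary satisfies*
$$R_T\le C\,(T/\sigma)^{1-\frac1{n+m-1}}\,\log^{(n+1)(m+1)}(T/\sigma),$$
*where $C$ depends only on $n$ and $m$.*

*Proof.* Every block has $2^h\le\bar T^{1/D}$. Since $D\ge2$,
$$\rho_\beta\sqrt{2^{hD}\bar T\nu_F}=2^{h(D/2-1)}\sqrt{\bar T}\le\bar T^{1-1/D}.$$
The bound of Lemma 7 is thus at most $C\bar T^{1-1/D}\log^{N+D+2}\bar T$, and $N+D+2=(n+1)(m+1)$.

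Replacing the benchmark by a member of $\mathcal M_0$ costs at most $1$ in total surrogate profit. To return to true profits, apply Lemma 6 in each round, conditionally on the past, to the benchmark and to $a^t$. ∎

When $m=1$, a rule $a$ is the average over $s\in(0,1]$ of the deterministic monotone rules $\mathbb 1\{a\ge s\}$. In that case the learner can post a deterministic mechanism by sampling $s$ independently of $v^t$.

## 5 A Matching Lower Bound

We first build a smooth distribution with many optimal mechanisms. We then tilt it so that the best of them is hard to identify.

**A Flat Instance.** Choose $z\in\prod_k(\mathbf c_k/n,1)$ such that the positive vector $\gamma=nz-\mathbf c$ has a unique maximizer $o^\star$ of $\langle\gamma,\cdot\rangle$ over $\mathcal O$. A generic $z$ works. Let $\mathbf z$ be the profile whose rows all equal $z$.

Fix $s_0\in(0,1)$ such that $z-s_0\gamma$ is positive. Let $\Sigma=\{s\in\mathbb R^n_{\ge0}:|s|\le s_0\}$, where $|s|=\sum_is_i$. For a profile $y$ and $s\in\Sigma$, define the profile $V(y,s)$ by
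$$V(y,s)_i=y_i-s_i\,g(y).$$
Then $g(V(y,s))=(1-|s|)\,g(y)$. For fixed $y$, all types move in the direction of the gains from trade, so the broker effectively faces a single-good problem.

For $I\subseteq[n]$, let $\Sigma_I$ be the face of $\Sigma$ on which the coordinates outside $I$ vanish. Give it the density
$$|I|!\,(1-|s|)^{-|I|-1}$$
with respect to $|I|$-dimensional Lebesgue measure. For $I=\emptyset$ this is a unit atom at $0$. Let $\mu$ be the sum of these measures. It is an equal-revenue measure, with distribution function $1/(1-|s|)$ on $\Sigma$. Bacchiocchi et al. [2026] use a discrete analogue for posted prices.

Let $Y=\mathbf z+[-\delta,\delta]^N$, for a small constant $\delta$ chosen below. The base distribution is the law of $V(y,s)$, where $y$ is uniform on $Y$ and $s\sim\mu/\mu(\Sigma)$ is independent of $y$. For small $\delta$ it is supported in the interior of $Q$. We call the points of $Y$ *top profiles*, and the points $V(y,s)$ with $y\in Y$ and $|s|=s_0$ *bottom profiles*.

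**Lemma 8** (Flatness). *Under the base distribution, a DSIC and IR mechanism has expected profit at most $\mathbb E_y\langle g(y),a(y)\rangle/\mu(\Sigma)$. Equality holds if all utilities vanish at the bottom profiles.*

*Proof.* Fix $y$, and let $x(s)=\langle g(y),a(V(y,s))\rangle$. By Proposition 1 and IR,
$$\mathsf{profit}(M,V(y,s))\le(1-|s|)\,x(s)-\sum_i\int_{s_i}^{s_0-|s_{-i}|}x(t,s_{-i})\,dt,\tag{9}$$
with equality if the utilities vanish at the bottom profiles. We integrate (9) against $\mu$.

Fix $i$, a set $I\ni i$ of size $j$, and the coordinates in $I\setminus\{i\}$, with sum $S$. The faces $\Sigma_{I\setminus\{i\}}$ and $\Sigma_I$ together give $\{s_i\le t\}$ the weight
$$(j-1)!\,(1-S)^{-j}+\int_0^tj!\,(1-S-t')^{-j-1}\,dt'=(j-1)!\,(1-S-t)^{-j}.$$
By Fubini's theorem, the $i$-th integral in (9) therefore contributes
$$\sum_{I\ni i}\int_{\Sigma_I}x(s)\,(|I|-1)!\,(1-|s|)^{-|I|}\,ds.$$
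Summed over $i$, these terms cancel the integral of $(1-|s|)\,x(s)$ on every face with $I\ne\emptyset$. Only $x(0)=\langle g(y),a(y)\rangle$ remains. ∎

Next we choose an optimal mechanism that leaves room for perturbation. Let $t_0=s_0/(2n)$ and $w^0=z-t_0\gamma$. Fix a closed ball $O'$ in the interior of $\mathcal O$, with center $o'$. For $w\in\mathbb R^m$, define
$$\Psi(w)=\max\Big\{0,\ \ \langle o^\star,w-w^0\rangle,\ \ \kappa_0+\max_{o\in O'}\big[\langle o,w-w^0\rangle-\tfrac12|o-o'|^2\big]\Big\}.$$
On $O'$ we have $0<\langle o,\gamma\rangle<\langle o^\star,\gamma\rangle$. So, for a small constant $\kappa_0>0$:

- the first term is strictly largest near $w^0-t_0\gamma$;
- the second term is strictly largest near $w^0+t_0\gamma=z$;
- the third term is strictly largest near $w^0$.

Choose $\varepsilon_0\in(0,1)$ such that, on $\{|w-w^0|_\infty\le3\varepsilon_0\}$, the third term is strictly largest and
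$$\Psi(w)=\kappa_0+\langle o',w-w^0\rangle+\tfrac12|w-w^0|^2\ge\kappa_0/2,\qquad\nabla\Psi(w)\in O'.\tag{10}$$

Write $\bar v=\frac1n\sum_iv_i$. Let $M^0$ have utilities $u_i^0(v)=n\Psi(\bar v)$, and let its allocation $a^0(v)$ be an outcome ($0$, $o^\star$ or a point of $O'$) attaining $\Psi(\bar v)$, with a fixed tie-breaking order. By Proposition 1, $M^0$ is DSIC and IR.

Top profiles have $\bar v$ near $w^0+t_0\gamma$, and bottom profiles have $\bar v$ near $w^0-t_0\gamma$. Take $\delta$ so small that the second term is strictly largest at all top profiles and the first at all bottom profiles. Also require that $o^\star$ maximizes $\langle g(y),\cdot\rangle$ for all $y\in Y$. Lemma 8 then gives:

> **(★)** Every DSIC and IR mechanism that agrees with $M^0$ whenever $|\bar v-w^0|_\infty>2\varepsilon_0$ is optimal for the base distribution.

For fixed $s$, the map $y\mapsto V(y,s)$ is affine with determinant $(1-|s|)^m$. The base distribution thus has a bounded density $f_0$. Set $\sigma_0=1/(2\sup f_0)$.

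Let $s^0=(t_0,\dots,t_0)$, an interior point of $\Sigma$. The profile $v^0=V(\mathbf z,s^0)$ has all rows equal to $w^0$. For $(v,s)$ near $(v^0,s^0)$, the solution $y$ of $V(y,s)=v$ lies in $Y$. Hence $f_0\ge c_0>0$ on a cube $U=v^0+[-\varrho,\varrho]^N$. We take $\varrho\le\varepsilon_0/2$ small enough that $v^0+[-3\varrho,3\varrho]^N\subseteq Q$ and all coordinates of $g$ are positive on $U$.

**Hiding Plane Waves.** Let $T$ be large and $K=\lfloor T^{1/D}\rfloor$. Let $\Omega$ be the set of rank-one $n\times m$ matrices whose first row and first column have all their entries in
$$\frac\pi\varrho\big(\mathbb Z\cap[K,(1+\varepsilon_0)K]\big).$$
These $D$ entries can be chosen freely and determine the matrix. Hence $cT\le|\Omega|\le CT$.

Each $\omega\in\Omega$ factors as $\omega_{ik}=\lambda_i\xi_k$, where $\sum_i\lambda_i=1$, $|\lambda_i-1/n|\le\varepsilon_0/n$, $\lambda_i\ge1/(2n)$ and $cK\le\xi_k\le CK$. Put $v_\lambda=\sum_i\lambda_iv_i$. Then $\langle\omega,v\rangle=\langle\xi,v_\lambda\rangle$, and $|v_\lambda-\bar v|_\infty\le\varepsilon_0$ on $Q$.

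Fix a smooth function $\chi$ on $\mathbb R^m$ that equals $1$ when $|w-w^0|_\infty\le\varepsilon_0/2$ and vanishes when $|w-w^0|_\infty\ge\varepsilon_0$. Fix also a smooth nonzero function $\zeta\ge0$ supported in the interior of $U$. We perturb the mechanism with
$$\phi_\omega(w)=K^{-2}\chi(w)\sin\langle\xi,w\rangle,\qquad a^\omega(v)=\nabla\phi_\omega(v_\lambda),\qquad u_i^\omega(v)=\phi_\omega(v_\lambda)/\lambda_i,$$
and the density with
$$\psi_\omega=\frac{\partial\Lambda_\omega}{\partial v_{11}},\qquad\text{where }\Lambda_\omega(v)=\frac{\zeta(v)\sin\langle\omega,v\rangle}{\omega_{11}}.$$
For every agent, $\nabla_{v_i}u_i^\omega=a^\omega$. Both $a^\omega$ and $u_i^\omega$ vanish when $|\bar v-w^0|_\infty>2\varepsilon_0$. The associated change in profit is $P_\omega=\langle g,a^\omega\rangle-\sum_iu_i^\omega$.

**Lemma 9** (Waves). *For large $T$, all $\omega\in\Omega$ and all real coefficients $(x_\omega)$,*
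$$\int\psi_\omega=0,\qquad\int P_\omega\psi_\omega\ge\frac cK,\qquad\int\Big(\sum_\omega x_\omega\psi_\omega\Big)^2\le C\sum_\omega x_\omega^2.$$

*Proof.* The first claim holds because $\Lambda_\omega$ has compact support. On $U$ we have $|v_\lambda-w^0|_\infty\le\varepsilon_0/2$, so
$$P_\omega=K^{-2}\langle g,\xi\rangle\cos\langle\omega,v\rangle+O(K^{-2}),\qquad\psi_\omega=\zeta\cos\langle\omega,v\rangle+\frac{\partial_{11}\zeta}{\omega_{11}}\sin\langle\omega,v\rangle.$$
Write $\cos^2\alpha=(1+\cos2\alpha)/2$ and integrate the oscillating part once by parts. This gives
$$\int P_\omega\psi_\omega=\frac1{2K^2}\int\zeta\,\langle g,\xi\rangle+O(K^{-2})\ge\frac cK.$$

Two distinct members of $\Omega$ differ, in some entry, by a nonzero integer multiple of $\pi/\varrho$. The corresponding complex exponentials are therefore orthogonal on $U$. The third claim follows from the formula for $\psi_\omega$ by taking real and imaginary parts. ∎

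For $\theta\in\mathbb R^\Omega$, let $\|\theta\|_*$ be the largest sup norm on $Q$ among the following functions: $\sum_\omega\theta_\omega\psi_\omega$, and the partial derivatives of orders $0,1,2$ of each $\sum_\omega\theta_\omega u_i^\omega$. In all these sums, the coefficient of $\theta_\omega$ is bounded by $C$ and is $CK$-Lipschitz.

Let $\theta$ be standard Gaussian. At a fixed point, each sum has variance at most $CT$. Take a union bound over a grid of mesh $T^{-3}$, and control the error between grid points on the event $|\theta|_\infty\le T$. For $A=C\sqrt{T\ln T}$ with $C$ large, we get
$$\mathbb P(\|\theta\|_*\ge A)\le T^{-10}.\tag{11}$$

Set $\kappa=c_1/A$ and $\eta=c_2T^{-1/2}\ln^{-3/2}T$, for small constants $c_1$ and $c_2$. For $\|\theta\|_*\le2A$, define
$$f_\theta=f_0+\eta\sum_\omega\theta_\omega\psi_\omega,\qquad M^\theta=\Big(a^0+\kappa\sum_\omega\theta_\omega a^\omega,\ \ u^0+\kappa\sum_\omega\theta_\omega u^\omega\Big).$$
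Since $\eta A\to0$, for large $T$ the function $f_\theta$ is a $\sigma_0$-smooth density, and $f_\theta\ge c_0/2$ on $U$.

For small $c_1$, $M^\theta$ is a feasible DSIC and IR mechanism. Where $|\bar v-w^0|_\infty<3\varepsilon_0$, (10) shows that its allocation lies in $\mathcal O$ and its utilities are positive. There, the Hessian of the $i$-th utility in $v_i$ is $\frac1n\mathrm{Id}+O(c_1)\succeq0$. Where $|\bar v-w^0|_\infty>2\varepsilon_0$, the mechanism equals $M^0$. Each utility is thus locally convex in the agent's own type, hence convex, and has the allocation as a subgradient. By (★), $M^\theta$ is optimal for $f_0$.

It remains to show that no learner can exploit the tilt as well as $M^\theta$ does. We use Gaussian integration by parts, as in the score attack of Cai et al. [2023].

**Theorem 2.** *Fix $n\ge2$, $m\ge1$, $\mathcal X$ and $\mathbf c$ as in Section 2. There are $\sigma_0,c>0$ such that the following holds for all large $T$. For any procedure that maps $T$ i.i.d. profiles to a DSIC and IR mechanism, there is a $\sigma_0$-smooth distribution on which its expected profit is at least $cT^{-1/D}/\ln^2T$ below the optimum. Consequently, for every $\sigma\le\sigma_0$, every online algorithm has*
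$$R_T\ge c\,\frac{T^{1-\frac1{n+m-1}}}{\ln^2T},$$
*even against i.i.d. $\sigma$-smooth adversaries.*

*Proof.* We may assume that the output $\hat a$ belongs to $\mathcal M$. Let $\mathrm{OPT}_\theta$ and $\mathrm{ALG}_\theta$ be the optimal expected profit and that of the procedure under $f_\theta$.

Let $\theta$ be standard Gaussian, and define the cutoff $\tau(\theta)=\min\{1,(2-\|\theta\|_*/A)_+\}$. It is Lipschitz and vanishes when $\|\theta\|_*\ge2A$. Its partial derivatives are bounded by $C\cdot\mathbb 1\{A\le\|\theta\|_*\le2A\}$ almost everywhere.

*The benchmark.* Since $M^\theta$ is optimal for $f_0$, we have $\mathrm{OPT}_\theta\ge\mathrm{OPT}_0+\eta\Delta(\theta)$, where
$$\Delta(\theta)=\int\Big(\mathsf{profit}(M^0,\cdot)+\kappa\sum_\omega\theta_\omega P_\omega\Big)\sum_{\omega}\theta_{\omega}\psi_{\omega}.$$
By Lemma 9, $\mathbb E\Delta\ge c\kappa T/K$. Also $(\mathbb E\Delta^2)^{1/2}\le CT^2$. By (11) and Cauchy–Schwarz, inserting $\tau$ changes $\mathbb E\Delta$ by $O(T^{-3})$. Therefore
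$$\mathbb E\big[\tau\cdot(\mathrm{OPT}_\theta-\mathrm{OPT}_0)\big]\ge c\,\frac\eta K\sqrt{\frac T{\ln T}}.\tag{12}$$

*The learner.* Let $X_\omega=\int\mathsf{profit}(\hat a,\cdot)\,\psi_\omega$, so that $|X_\omega|\le C$. Let $\mathbb E_\theta$ denote expectation over samples from $f_\theta$ and the coins of the procedure. No mechanism earns more than $\mathrm{OPT}_0$ under $f_0$, so
$$\mathrm{ALG}_\theta\le\mathrm{OPT}_0+\eta\sum_\omega\theta_\omega\,\mathbb E_\theta X_\omega.$$
The function $\theta\mapsto\mathbb E_\theta X_\omega$ is a polynomial. Differentiating the product density gives
$$\frac{\partial}{\partial\theta_\omega}\mathbb E_\theta X_\omega=\eta\,\mathbb E_\theta[X_\omega Z_\omega],\qquad Z_\omega=\sum_{t:\,v^t\in U}\frac{\psi_\omega(v^t)}{f_\theta(v^t)}.$$
Apply Gaussian integration by parts in each $\theta_\omega$, and bound the derivatives of $\tau$ using (11). We obtain
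$$\mathbb E\big[\tau\cdot(\mathrm{ALG}_\theta-\mathrm{OPT}_0)\big]\le\eta^2\,\mathbb E\Big[\tau\;\mathbb E_\theta\sum_\omega X_\omega Z_\omega\Big]+CT^{-9}.\tag{13}$$

Let $S=\sum_\omega Z_\omega\Lambda_\omega$, a smooth function supported in the interior of $U$. Apply (1) and (3) in the frame $x\mapsto v^0+\varrho x$. They show that translating $\mathsf{profit}(\hat a,\cdot)$ by a small vector $y$ changes it by at most $C|y|_\infty$ in $L^1(U)$. Passing to the limit in difference quotients,
$$\sum_\omega X_\omega Z_\omega=\int\mathsf{profit}(\hat a,\cdot)\,\partial_{11}S\le C\sup_U|S|.$$

For fixed $x\in U$, $S(x)$ is a sum of $T$ i.i.d. terms bounded by $CT/K$. By Lemma 9, each has mean zero and variance at most
$$\frac2{c_0}\int\Big(\sum_\omega\Lambda_\omega(x)\,\psi_\omega\Big)^2\le\frac{CT}{K^2}.$$
The function $S$ is $CT^2$-Lipschitz. Bernstein's inequality and a union bound over a grid of mesh $T^{-3}$ give $\mathbb E_\theta\sup_U|S|\le CT\ln T/K$.

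*The gap.* Combining this with (12) and (13),
$$\mathbb E\big[\tau\cdot(\mathrm{OPT}_\theta-\mathrm{ALG}_\theta)\big]\ge\frac\eta K\Big(c\sqrt{\frac T{\ln T}}-C\eta T\ln T\Big)-CT^{-9}.$$
Here $c$ and $C$ do not depend on $c_2$, and $\eta T\ln T=c_2\sqrt{T/\ln T}$. For small $c_2$, the right side is therefore $\Omega(1/(K\ln^2T))$. Since $0\le\tau\le1$, some $\theta$ with $\|\theta\|_*\le2A$ has a gap at least this large.

For the online claim, apply the first claim to $\hat a=\frac1T\sum_ta^t$. On i.i.d. data, its expected gap is the regret divided by $T$. ∎

Applying the same averaging to Hier-Leader gives the sample complexity.

**Corollary 1.** *Fix $n\ge2$, $m\ge1$, $\mathcal X$, $\mathbf c$ and $\sigma\le\sigma_0$. The worst-case number of samples from a $\sigma$-smooth distribution needed to output a DSIC and IR mechanism whose expected profit is within $\varepsilon$ of optimal is $\tilde\Theta(\varepsilon^{-(n+m-1)})$.*

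## 6 Conclusion and Future Directions

When every agent is affected by every good, and $\sigma$ is a small constant, the regret of learning the optimal truthful mechanism has exponent $1-1/(n+m-1)$. The $\sqrt T$ rate for bilateral trade and joint ads is the first case of this formula. Among the settings with at least two agents, it is also the only one with a parametric rate.

Three questions remain. First, we do not know whether the rate can be attained in time polynomial in $T$ with exactly truthful mechanisms when $n,m\ge2$. Second, our lower bound does not track the dependence on $\sigma$. Third, it uses lotteries, so for $m\ge2$ it may be easier to compete with the best deterministic mechanism.

## A On the Impossibility of Learning without Smoothness

With one good, bilateral trade is learnable for every i.i.d. distribution [Di Gregorio et al., 2025]. With two goods this fails, because a truthful mechanism can attach an arbitrary price for the buyer to each of many seller types.

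**Proposition 2.** *Consider bilateral trade with two goods, that is, $n=m=2$, $\mathcal X=\{0,1\}^2$ and $\mathbf c=\mathbf 1$. For every $T$ and every algorithm, there is a finitely supported distribution on which the regret under i.i.d. valuations is at least $T/5$.*

*Proof.* Let $\delta=1/60$, and let $S\subset[0,\delta]$ have $2T$ elements. For $s\in S$, define
$$x(s)=(1-\delta+s-s^2/2,\ 1-s),\qquad o(s)=(1,\ 1-s).$$
A direct computation gives $\langle o(s'),x(s)-x(s')\rangle=-(s-s')^2/2$.

Before play, draw independent labels $y_s$, uniform on $\{1/2,1\}$. The distribution picks $s$ uniformly from $S$ and sets $v_1=x(s)$ and $v_2=y_s\mathbf 1$.

For the benchmark, fix a small $\epsilon>0$ and let
$$u_1(v)=\max\Big\{0,\ \max_{s\in S}\big\langle o(s),\ v_1-x(s)+\epsilon(v_2-y_s\mathbf 1)\big\rangle\Big\},\qquad u_2=u_1/\epsilon.$$
Allocate a maximizing $o(s)$ if the inner maximum is nonnegative, and nothing otherwise. This mechanism is DSIC and IR by Proposition 1.

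For small $\epsilon$, at the profile indexed by $s$, option $s$ scores zero and every other $s'\in S$ scores below zero. Both utilities vanish there, so the profit is $\langle g(v),o(s)\rangle\ge2y_s-3\delta$. Its mean is at least $3/2-1/20$.

Now consider any DSIC and IR mechanism, and fix $s$. Let $\alpha_y\in[0,2]$ be the expected number of goods traded at $(x(s),y\mathbf 1)$. Since $x(s)\le\mathbf 1$, the profit there is at most $y\alpha_y-u_2$. By DSIC and IR, the buyer with $y=1$ has utility at least $\alpha_{1/2}/2$. Averaged over the two labels, the profit is thus at most $\alpha_1/2\le1$.

In each round, with probability at least $1/2$, the current $s$ has not appeared before. Its label is then independent of the learner's mechanism, and the learner earns at most $1$ in expectation. Otherwise it earns at most $\mathbb E[2y_s]=3/2$. Its expected profit per round is therefore at most $5/4$.

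Averaged over the labels, the regret is at least $T(3/2-1/20-5/4)=T/5$. Some choice of labels attains this bound. ∎
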